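\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{Tail orders of interspike intervals in feedforward networks of perfect integrate and fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A perfect integrator with balanced excitation and inhibition turns Poisson input into interspike intervals with a tail of order $1/2$. We ask which other orders can be obtained by adding layers. We consider arbitrary finite feedforward networks with integer weights, instantaneous transmission and a reset that loses no charge. For Poisson input, almost surely every limiting interspike interval distribution of every neuron has a tail that is either exponentially bounded or comparable to $x^{-1/2}$. If the pooled input is a renewal process of order $\alpha\in(0,1)$, with events assigned independently to the sources, the only possible orders are $\alpha$ and $\alpha/2$. Thus the order is halved at most once, whatever the depth. The restriction concerns the histogram of a long recording: with Poisson input, two neurons suffice to give each individual interval any prescribed positive rational order. With feedback, renewal outputs of every positive order can be obtained from Poisson input.
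\end{abstract}

\section{Introduction}

Histograms of interspike intervals (ISIs) sometimes decay much more slowly than an exponential. The oldest explanation is that of Gerstein and Mandelbrot \cite{GM}. If excitation and inhibition compensate each other, the membrane potential of a perfect Integrate and Fire (IF) neuron is a random walk without drift, and its first passage time has a tail of order $1/2$.

Lansky, Polito and Sacerdote \cite{LPS} studied how heavy tails are transmitted. Under hypotheses on the dependence in the input, they showed that a layer of perfect integrators fed by regularly-varying ISIs of order $\alpha\in(0,1)$ returns ISIs of the same order. They exclude balanced neurons and treat the signs of the input events as independent of the waiting times. Their paper ends with the suggestion that earlier layers might produce such input from Poisson signals.

This raises a question about the order itself: which orders can a network of these units produce? When the signs are independent of each other and of the waiting times, a balanced neuron changes order $\alpha$ into $\alpha/2$. Applying this rule layer after layer would give $\alpha/4$, $\alpha/8$, and so on. Inside a network, however, signs and waiting times are generated together, and the rule cannot be assumed.

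We answer the question for all finite feedforward networks with integer weights, instantaneous transmission and no loss of charge at reset. The external input is a renewal flow whose events are assigned independently to the sources. No independence is assumed inside the network. We show that a limiting ISI histogram either keeps the tail type of the input or has undergone a single halving. In particular, $1/2$ is the only order that can be made from Poisson input. Two further results mark the limits of this statement. The distribution of an individual ISI, which is the object considered in \cite{LPS}, can have any positive rational order. With feedback, the histogram can have any positive order.

The closest results known to us concern a single unit or a first passage. The order $1/2$ for one balanced unit has a counterpart for the busy period of a critical single-server queue \cite{NP}. Two independent, identically distributed Brownian maxima stay ordered up to time $t$ with probability of order $t^{-1/4}$, and unequal diffusion constants give other exponents \cite{BK}. In our setting this corresponds to the first ISI of a neuron in the second layer. Approximating an acyclic system by iterated running maxima of Brownian motions is classical in queueing theory \cite{IW,Ha}, and we use this idea. Such an approximation sees only intervals comparable to the length of the recording, which form a vanishing fraction of the histogram. Our main estimate covers all scales down to one input event. It also covers neurons in whose input the Brownian terms cancel.

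Section \ref{model} describes the networks, Section \ref{results} contains the results, and Section \ref{conc} discusses them. Background material and the proofs of the theorems are in the appendices.

\section{Model description}\label{model}

The external signal comes from $d$ sources. Their pooled flow has waiting times $\tau_1,\tau_2,\dots$, and its $h$-th event, called \emph{step} $h$, is emitted by the source $\xi_h\in\{1,\dots,d\}$. There are $m$ perfect integrators. Neuron $j$ has a threshold $b_j\in\mathbb{N}^*=\{1,2,\dots\}$, weights $\bm u_j\in\mathbb{Z}^d$ from the sources, and a weight $w_{ji}\in\mathbb{Z}$ from neuron $i$. We make four assumptions.
\begin{itemize}
\item[\textbf{A1}:] The labels $\xi_h$ are i.i.d., with law $\bm p=(p_1,\dots,p_d)$ and all $p_a>0$. The $\tau_h$ are positive, i.i.d.\ with law $F$, and independent of the labels.
\item[\textbf{A2}:] Either $F$ is exponential of mean one (\emph{Poisson input}), or $F$ is regularly-varying of order $\alpha\in(0,1)$ (\emph{heavy-tailed input}).
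\item[\textbf{A3}:] The network is feedforward with instantaneous transmission. That is, $w_{ji}=0$ unless $i<j$, and at each step the neurons are updated in increasing order.
\item[\textbf{A4}:] No charge is lost. Neuron $j$ adds the input of the step to its potential. Then, as long as the potential is at least $b_j$, it emits a spike and subtracts $b_j$.
\end{itemize}
With Poisson input the sources are independent Poisson processes. With heavy-tailed input they share their long pauses, as in \cite{LPS}. Rule \textbf{A4} is the usual reset to zero when simultaneous unit jumps are delivered one at a time, the inhibitory ones first. We allow a unit to send weights of both signs. If each unit is required to have a single sign, one can insert relay neurons of threshold one.

Let $\bm X(s)\in\mathbb{Z}^d$ count the events of each source up to step $s$, and let the integer $v_j<b_j$ be the initial potential of neuron $j$. Its cumulative input, spike count and potential are
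\begin{align}
Y_j(s)&=\langle\bm u_j,\bm X(s)\rangle+\sum_{i<j}w_{ji}N_i(s),\label{Y}\\
N_j(s)&=\Bigl\lfloor b_j^{-1}\max_{0\le t\le s}\bigl(v_j+Y_j(t)\bigr)^+\Bigr\rfloor,\qquad V_j(s)=v_j+Y_j(s)-b_jN_j(s).\label{N}
\end{align}
The vector $\bm V(s)$ is a Markov chain, and the number of spikes in one step is bounded by a constant $\kappa$. Neuron $j$ can fire only when $Y_j$ strictly exceeds all its earlier values. In the theorems the initial potentials are zero.

Fix a neuron $k$. Let $T_1<T_2<\cdots$ be the steps at which it fires, and put $T_0=0$. Its ISIs, measured in steps and in time, are
\begin{align}
M_i=T_i-T_{i-1},\qquad Z_i=\sum_{h=T_{i-1}+1}^{T_i}\tau_h .
\end{align}
Spikes emitted in the same step thus count as one firing event. We write
\begin{align}
K(n,x)=\#\{i\ge1:\ T_i\le n,\ M_i>x\},\qquad J(n)=K(n,0),
\end{align}
so that $N_k(n)/\kappa\le J(n)\le N_k(n)$.

\begin{Definition}
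A \emph{limit histogram} of a neuron that fires infinitely often is a probability measure on $[0,\infty)$ which is the weak limit of a subsequence of $l^{-1}\sum_{i\le l}\delta_{Z_i}$.
\end{Definition}

The subsequence may depend on the realization. If the ISIs are i.i.d., or stationary and ergodic, the only limit histogram is their common law. Throughout, $\bar G(x)=G((x,\infty))$ denotes the tail of a measure $G$. The letters $c,C$ denote positive constants that depend on the network and on the input law, and may change from line to line.

\section{Tail orders of the output}\label{results}

We start from the mean behaviour. Define recursively the drift and the rate per step of neuron $j$ by
\begin{align}
\mu_j=\langle\bm u_j,\bm p\rangle+\sum_{i<j}w_{ji}\lambda_i,\qquad \lambda_j=\mu_j^+/b_j .
\end{align}
We call $j$ \emph{driven} if $\mu_j>0$ and \emph{balanced} if $\mu_j=0$. Let $\D$ be the set of driven neurons, and put
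\begin{align*}
\bm B(s)=\bm X(s)-s\bm p,\qquad \omega(s,t)=\max_{s\le t'\le t}\|\bm B(t')-\bm B(s)\|,\qquad U_j(s)=\sum_{i\in\D,\,i\le j}|V_i(s)|,
\end{align*}
with $U=U_m$. The following preparatory bound does not involve the potentials of the non-driven neurons, which may be very negative.

\begin{Proposition}\label{path}
For every initial state, every sequence of labels and all steps $s\le t$,
\begin{align}
|Y_j(t)-Y_j(s)-\mu_j(t-s)|&\le C\bigl(1+U_{j-1}(s)+\omega(s,t)\bigr),\label{pY}\\
|N_j(t)-N_j(s)-\lambda_j(t-s)|&\le C\bigl(1+U_j(s)+\omega(s,t)\bigr).\label{pN}
\end{align}
\end{Proposition}

\begin{proof}
Restarting the network from $\bm V(s)$, we may take $s=0$. By \eqref{Y}, the bounds \eqref{pN} for $i<j$ give \eqref{pY} for $j$. Its right-hand side $E$ bounds $|Y_j(t')-\mu_jt'|$ for all $t'\le t$. If $\mu_j\le0$, then $0\le b_jN_j(t)\le b_j+E$. If $\mu_j>0$, the maximum defining $N_j(t)$ differs from $\mu_jt$ by at most $|v_j|+E$. In both cases \eqref{pN} follows.
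\end{proof}

In particular $N_j(n)/n\to\lambda_j$ almost surely, and a neuron with negative drift eventually stops firing. Balanced neurons require more work, since their inputs may come from other balanced neurons. The first theorem describes a recording of $n$ steps.

\begin{Theorem}\label{types}
Under \textbf{A1}, \textbf{A3} and \textbf{A4}, every neuron $k$ is of exactly one of the following types.
\begin{itemize}
\item[(I)] $N_k(n)/n\to\lambda_k>0$ almost surely, and $\EE K(n,x)\le Cne^{-cx}$.
\item[(II)] $N_k(n)/\sqrt n$ converges in law to a finite, strictly positive random variable. For every $\varepsilon>0$ there is $A<\infty$ such that
\begin{align}\label{two}
\PP\Bigl(A^{-1}\sqrt{n/x}\le K(n,x)\le A\sqrt{n/x}\Bigr)\ge1-\varepsilon\qquad\text{whenever }1\le x\le n/A .
\end{align}
\item[(III)] $N_k(n)=O(\log n)$ almost surely.
\end{itemize}
\end{Theorem}

Thus no neuron has a spike count growing like $n^{1/4}$, or like any positive power other than $n^{1/2}$ and $n$. Our main result transfers this restriction to the histograms. It includes the neurons of type III and all exceptional subsequences.

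\begin{Theorem}\label{main}
Assume \textbf{A1}--\textbf{A4}. Almost surely, every limit histogram $G$ of every neuron satisfies one of two alternatives as $x\to\infty$:
\begin{align*}
\text{Poisson input:}&\qquad \bar G(x)=O(e^{-cx})\quad\text{or}\quad\bar G(x)\asymp x^{-1/2};\\
\text{heavy-tailed input:}&\qquad \bar G(x)\asymp\bar F(x)\quad\text{or}\quad\bar G(x)\asymp\bar F(x)^{1/2}.
\end{align*}
Almost surely, a neuron of type I has a limit histogram of the first kind, and a neuron of type II has one of the second kind.
\end{Theorem}

Hence a regularly-varying limit histogram has order $1/2$ under Poisson input, and order $\alpha$ or $\alpha/2$ under heavy-tailed input.

The hypotheses of \cite{LPS} refer instead to ISIs of fixed index. For a single spike train they require regularly-varying, asymptotically equivalent and pairwise asymptotically independent ISIs. These properties can be produced from Poisson input for every rational order.

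\begin{Theorem}\label{single}
For every rational $\gamma>0$ there is a network satisfying \textbf{A1}--\textbf{A4}, with two Poisson sources and two neurons, whose second neuron has pairwise asymptotically independent ISIs with
\begin{align}
\PP(Z_i>x)\sim c_ix^{-\gamma},\qquad c_i\in(0,\infty),\quad\text{for every }i\in\mathbb{N}^*.
\end{align}
For every $\gamma$, its histogram converges almost surely to the same law, which is regularly-varying of order $1/2$.
\end{Theorem}

The two statements are compatible because the asymptotics is not uniform in $i$. Repeated trials started from rest and a single long recording therefore show different orders for the same neuron.

Finally we drop the feedforward assumption. A \emph{feedback connection} is a weight $w_{ji}\neq0$ with $i\ge j$. Its spikes are delivered at the following step, so it adds $w_{ji}N_i(s-1)$ to \eqref{Y} for $s\geq1$.

\begin{Theorem}\label{feed}
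For every real $\gamma>0$ there is a finite network with feedback connections, rule \textbf{A4} and Poisson sources of suitable rates, in which one neuron has i.i.d.\ ISIs with $\PP(Z_i>x)\sim cx^{-\gamma}$. For $\gamma<1/2$, four neurons and one feedback connection suffice.
\end{Theorem}

\section{Conclusions}\label{conc}

Within our model, depth creates no new tail orders. A feedforward network of any size has the same possible histogram orders as a single perfect integrator. If it is fed by Poisson sources, it can supply later layers with a regularly-varying renewal train only of order $1/2$. Other orders require a heavy-tailed external signal or an additional mechanism, and feedback is one such mechanism. Theorem \ref{single} also shows that tail hypotheses on individual ISIs do not by themselves determine the tail of a recorded histogram.

The results have some limits. Theorem \ref{main} gives tails up to multiplicative constants, and we have not proved that the histogram of every neuron of type II converges. Leakage and transmission delays are not covered. The conservation of charge is essential, as Remark \ref{loss} shows.

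\begin{appendices}

\section{Mathematical background}

We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity for large arguments.

\begin{Definition}
A law $G$ is \emph{regularly-varying of order} $\gamma$ if $\bar G(tx)/\bar G(x)\to t^{-\gamma}$ as $x\to\infty$, for all $t>0$. Two positive variables $Z,Z'$ are \emph{asymptotically equivalent} if the ratio of their tails has a limit in $(0,\infty)$. They are then \emph{asymptotically independent} if $\PP(Z>x,Z'>x)=o(\PP(Z>x))$.
\end{Definition}

We use two theorems of Karamata \cite{BGT}. If $F$ has order $\alpha\in(0,1)$, then $\int_0^x\bar F\sim x\bar F(x)/(1-\alpha)$. If $a_s\ge0$ and $\eta>0$, then $a_s\sim cs^{\eta-1}$ implies $\sum_sa_sz^s\sim c\,\Gamma(\eta)(1-z)^{-\eta}$ as $z\uparrow1$, and the converse holds for monotone sequences.

The process $\bm B$ is a centred random walk with bounded steps. It lives in $\mathbb{H}=\{\bm y:\sum_ay_a=0\}$, where its covariance is non-degenerate. The maximal Hoeffding inequality and the Burkholder--Davis--Gundy inequality give, for $q\ge1/2$ and every stopping time $\sigma$,
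\begin{align}\label{mart}
\PP(\omega(s,t)>y)\le Ce^{-cy^2/(t-s)},\qquad \EE\,\omega(0,\sigma)^{2q}\le C_q\,\EE\sigma^q .
\end{align}

\begin{Theorem}[Denisov and Wachtel {\cite[Theorem 1, Example 2]{DW}}]\label{cone}
Consider a centred random walk on $\mathbb{Z}^2$ with bounded steps and correlation coefficient $\varrho\in(-1,1)$, for which the steps $(1,0)$ and $(0,1)$ have positive probability. Started at $(1,1)$, it stays in the open positive quadrant for $s$ steps with probability asymptotic to $cs^{-\eta}$, where $c>0$ and $\eta=\pi/(2\arccos(-\varrho))$.
\end{Theorem}

\section{Proofs}

We first isolate the part of the input that comes through driven neurons. For $i\in\D$ we have $N_i(s)-\lambda_is=(Y_i(s)-\mu_is+v_i-V_i(s))/b_i$. Repeated substitution in \eqref{Y} gives
\begin{align}\label{elim}
Y_k(s)=\mu_ks+\langle\bm a_k,\bm B(s)\rangle+\sum_{i<k,\ i\notin\D}a_{ki}N_i(s)+\ell_k(\bm V(s))-\ell_k(\bm v).
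\end{align}
Here $\bm a_k\in\mathbb{H}$ and $a_{ki}\in\mathbb{R}$ are constants, and $\ell_k$ is a linear form in the potentials of the driven neurons of index less than $k$. These potentials return quickly to a bounded set.

\begin{Lemma}\label{tight}
For every initial state and all $s,y\ge0$,
\begin{align}\label{Utail}
\PP\bigl(U(s)>y+C(U(0)-cs)^+\bigr)\le Ce^{-cy}.
\end{align}
There are $R,\theta>0$ such that $\rho=\min\{s\ge1:U(s)\le R\}$ satisfies $\EE e^{\theta\rho}\le Ce^{CU(0)}$.
\end{Lemma}

\begin{proof}
We prove \eqref{Utail} for $U_j$ by induction on $j$. Let $j\in\D$. The potential $V_j$ is non-negative after a firing step, and it follows $Y_j$ until the next one. Apply \eqref{pY} from the last firing step up to $s$, or from $0$ if there is none. This gives
\begin{align*}
-V_j(s)\le\max_{0\le t\le s}\Bigl\{|v_j|\mathbf 1_{\{t=0\}}+C\bigl(1+U_{j-1}(t)+\omega(t,s)\bigr)-\mu_j(s-t)\Bigr\}.
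\end{align*}
By induction, $|v_j|\mathbf 1_{\{t=0\}}+CU_{j-1}(t)\le C'(U(0)-ct)^++E_t$, where the $E_t\geq0$ have uniformly exponential tails. With $c'=\min(c,\mu_j/(2C'))$,
\begin{align*}
C'(U(0)-ct)^+-\mu_j(s-t)/2\le C'(U(0)-c's)^+ .
\end{align*}
By \eqref{mart}, the remaining term $E_t+C(1+\omega(t,s))-\mu_j(s-t)/2$ exceeds $y$ with probability at most $Ce^{-c(y+s-t)}$. Summing over $t$ and recalling that $V_j<b_j$ completes the induction.

Now let $t_0=0$ and $t_{i+1}=t_i+1+\lceil U(t_i)/c\rceil$, with $c$ as in \eqref{Utail}. Given the past at $t_i$, the variable $U'=U(t_{i+1})$ has tail at most $Ce^{-cy}$. For $R$ large and $\theta$ small, the conditional mean of $e^{\theta(2+U'/c)}\mathbf 1_{\{U'>R\}}$ is thus at most $1/2$. Summing over the first $i\ge1$ with $U(t_i)\le R$ gives $\EE e^{\theta\rho}\le2e^{\theta(2+U(0)/c)}$.
\end{proof}

A \emph{subnetwork} is obtained by deleting some neurons, and it has its own drifts and its own $U$. There are finitely many subnetworks, so we fix one $R$ that serves all of them. A state is \emph{calm} if $U\le R$.

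Start from a calm state, and let $0=\rho_0<\rho_1<\cdots$ be the steps at which the state is calm. For $x\in\mathbb{N}^*$, the \emph{blocks of order $x$} are the intervals $(\rho_{(i-1)x},\rho_{ix}]$, $i\geq1$. The \emph{weight} of a block $(s,t]$ is $W=t-s+\omega(s,t)^2$. A block of order $x$ has at least $x$ steps. By Lemma \ref{tight}, Minkowski's inequality and \eqref{mart},
\begin{align}\label{W}
W\ge x,\qquad \EE[W^q\mid\text{the past at the start of the block}]\le C_qx^q,\quad q\ge1 .
\end{align}
A block is \emph{active} if some non-driven neuron fires in it. The next lemma is the main estimate.

\begin{Lemma}\label{blocks}
Let $x\le n$ be powers of two. Uniformly over calm initial states, the total weight of the active blocks of order $x$ in $(0,\rho_n]$ has mean at most $C\sqrt{nx}$.
\end{Lemma}

\begin{proof}
We add the non-driven neurons in increasing order. Let $k\notin\D$, and call a block \emph{quiet} if no non-driven neuron of index less than $k$ fires in it. Assume the bound for non-quiet blocks, for all $x$ and $n$. We have to bound the weight of the quiet blocks in which $k$ fires.

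\emph{Case 1: $\mu_k<0$.} Firing at step $s$ requires $Y_k(s)>0$, which has probability at most $Ce^{-cs}$ by \eqref{pY} and \eqref{mart}. The $i$-th block lies in $[i,\infty)$. By \eqref{W} and the Cauchy--Schwarz inequality, the mean total weight is at most $Cx\sum_ie^{-ci}\le C\sqrt{nx}$.

\emph{Case 2: $\mu_k=0$ and $\bm a_k\ne\bm 0$.} Let the $i$-th block, $i\le n/x$, start at $\sigma_i$ and have weight $W_i$. Put $g_i=b_k-V_k(\sigma_i)$. By \eqref{pY}, firing in this block requires $g_i\le C\sqrt{W_i}$. Hence \eqref{W} with $q=1$ and $q=3$ gives
\begin{align}\label{near}
\EE[W_i\mathbf 1_{\{k\text{ fires in block }i\}}\mid\text{the past at }\sigma_i]\le Cx\min(1,x^2/g_i^4).
\end{align}
We claim that, for $y\in\mathbb{N}^*$,
\begin{align}\label{occ}
\sum_{i\le n/x}\PP(g_i\le y\sqrt x)\le Cy^2\sqrt{n/x}.
\end{align}
Let $S=\sum_{j\notin\D}N_j$ and $h=Ly^2x$, where $L$ is an integer to be chosen. Write $\Delta$ for increments over $(\sigma_i,\sigma_i+h]$. Since $V_k<b_k$, we have $b_k\Delta N_k>\Delta Y_k-g_i$. Then \eqref{elim} gives
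\begin{align*}
\langle\bm a_k,\Delta\bm B\rangle^+\le g_i+C\bigl(\Delta S+R+U(\sigma_i+h)\bigr).
\end{align*}
Given the past at $\sigma_i$, the left-hand side has mean at least $c\sqrt h$, and $U(\sigma_i+h)$ has bounded mean by \eqref{Utail}. So for a large constant $L$, the conditional mean of $\Delta S$ is at least $y\sqrt x$ on $\{g_i\le y\sqrt x\}$. Each step belongs to at most $Ly^2$ of the windows $(\sigma_i,\sigma_i+h]$. By \eqref{pN} and \eqref{mart},
\begin{align*}
y\sqrt x\sum_{i\le n/x}\PP(g_i\le y\sqrt x)\le Ly^2\,\EE S(\rho_n+h)\le Cy^2\sqrt{n+h}\le Cy^3\sqrt n ,
\end{align*}
which is \eqref{occ}. Finally, $\min(1,x^2/g^4)\le16\sum_yy^{-4}\mathbf 1_{\{g\le y\sqrt x\}}$, where $y$ runs over $1,2,4,\dots$. Thus \eqref{near} and \eqref{occ} give the bound $C\sqrt{nx}$.

\emph{Case 3: $\mu_k=0$ and $\bm a_k=\bm 0$.} Here the potential may remain close to the threshold for a long time, and we count records instead. Fix a block $I$ of order $2^rx$, and condition on the past at its start. Call a block of order $x$ inside $I$ \emph{marked in $I$} if $k$ fires in it, it is quiet, and all earlier blocks of order $x$ inside $I$ are quiet. Let $\chi$ be the number of marked blocks. We show that
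\begin{align}\label{rec}
\EE\chi\le C(1+r).
\end{align}

Consider the \emph{free network}, that is, the subnetwork of the driven neurons of index less than $k$. Their drifts are unchanged, so its set of calm states is finite. Run it from the start of $I$, with the same potentials and labels as the full network. Cut its trajectory into its own blocks of order $x$, called free blocks. The height of a free block is the maximum of $\ell_k$ over it. A free block is a record if its height strictly exceeds the heights of all earlier ones.

As long as the blocks in $I$ are quiet, the free neurons have the same potentials in both networks, and $Y_k-\ell_k(\bm V)$ is constant by \eqref{elim}. Therefore each marked block meets a record. During the same period, a calm step of the full network is calm for the free network. A free block contains exactly $x$ calm steps of the free network, so it meets at most two marked blocks. Hence $\chi$ is at most twice the number of records among the first $Q=\lceil|I|/x\rceil$ free blocks.

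By the strong Markov property, the successive free blocks starting from a given state have i.i.d.\ heights. The $j$-th of them is a record with probability at most $1/j$. Since there are finitely many starting states, the first $4^r$ free blocks contain on average at most $C(1+r)$ records. Moreover $\EE[Q;Q>4^r]\le4^{-r}\EE Q^2\le C$ by \eqref{W}. This proves \eqref{rec}.

The total weight of the marked blocks is at most $2^{r/4}x\chi+\sum W\mathbf 1_{\{W>2^{r/4}x\}}$, where the sum is over the $2^r$ blocks of order $x$ in $I$. By \eqref{rec} and by \eqref{W} with $q=5$, its conditional mean is at most
\begin{align}\label{marked}
C(1+r)2^{r/4}x .
\end{align}

Call a block of order $2^rx\le n$ \emph{exposed} if it is the first of its order, or if the preceding block of that order is not quiet. This is decided by the past at its start. By the induction hypothesis and the lower bound in \eqref{W}, the mean number of exposed blocks of order $2^rx$ in $(0,\rho_n]$ is at most $C\sqrt{n/(2^rx)}$.

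Now take a quiet block $I_0$ of order $x$ in which $k$ fires, and let $I_r$ be the block of order $2^rx$ containing it. Choose the least $r$ for which $I_r$ is exposed. It exists because $(0,\rho_n]$ is exposed. The part of $I_r$ before $I_0$ is a union of immediate predecessors of some of the $I_{r'}$, $r'<r$, and all of these are quiet. So $I_0$ is marked in $I_r$. By \eqref{marked}, the mean weight we have to bound is at most
\begin{align*}
C\sum_{r\ge0}\sqrt{n/(2^rx)}\,(1+r)2^{r/4}x\le C\sqrt{nx}.
\end{align*}
This completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{types}}]
For later use we allow any calm initial state. The type, the limit law and the constants in the bounds on $\EE K$ will not depend on this state.

Let $k\in\D$. By \eqref{pN}, \eqref{Utail} and \eqref{mart}, the probability that $k$ does not fire in $(s,s+x]$ is at most $Ce^{-cx}$. Summing over $s<n$ shows that $k$ is of type I. If $\mu_k<0$, then $k$ fires finitely often and is of type III.

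For a balanced $k$ and a continuous path $f:[0,\infty)\to\mathbb{H}$ with $f(0)=\bm 0$, define recursively
\begin{align*}
\Phi_kf(t)=b_k^{-1}\max_{s\le t}\Bigl(\langle\bm a_k,f(s)\rangle+\sum_{i<k,\ \mu_i=0}a_{ki}\Phi_if(s)\Bigr).
\end{align*}
The map $\Phi_k$ is Lipschitz for the uniform norm on each $[0,t]$, and it commutes with positive rescalings of time and space. Interpolate $\bm B$ linearly. Induction on $k$, using \eqref{N} and \eqref{elim}, shows that for every initial state and every sequence of labels,
\begin{align}\label{approx}
|N_k(n)-\Phi_k\bm B(n)|\le C\Bigl(1+\|\bm v\|+\max_{s\le n}U(s)+\sum_{i:\,\mu_i<0}N_i(n)\Bigr).
\end{align}
By \eqref{Utail} and the Borel--Cantelli lemma, the right-hand side is almost surely $O(\log n)$. By Donsker's theorem, $N_k(n)/\sqrt n$ converges in law to $\Phi_k\bm\beta(1)$, where $\bm\beta$ is a non-degenerate Brownian motion in $\mathbb{H}$.

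The events $\{\Phi_k\bm\beta(t)>0\}$ decrease as $t\downarrow0$, and by scaling they all have the same probability. By Blumenthal's law this probability is zero or one. Suppose it is zero. The law of $\bm\beta$ on $[0,1]$ has full support, so continuity and scaling give $\Phi_kf\equiv0$ for \emph{every} path $f$. Then $k$ is of type III by \eqref{approx}.

Suppose that the probability is one. It remains to prove \eqref{two}. For $1\le x\le n$, choose powers of two $x'\in(x/2,x]$ and $n'\in[n,2n)$. The steps $T_i$ counted by $K(n,x)$ are more than $x$ apart and lie in active blocks of order $x'$ within $(0,\rho_{n'}]$. A block of weight $W$ contains at most $1+W/x\le2W/x'$ of them. Lemma \ref{blocks} gives
\begin{align}\label{EK}
\EE K(n,x)\le C\sqrt{n/x}.
\end{align}
This is trivial for $x>n$, and it holds for $0<x<1$ because $\EE J(n)\le C\sqrt n$ by \eqref{pN}. The upper bound in \eqref{two} follows from Markov's inequality.

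For the lower bound, let $y\in[x,n]$ be a power of two. Let $H$ be the number of blocks of order $y$ that contain some $T_i\le n$, $i\geq1$. By \eqref{pN}, neuron $k$ emits at most $C\sqrt W$ spikes in a block of weight $W$. Hence $N_k(n)^2\le CH\sum W$, where the sum is over the active blocks of order $y$ in $(0,\rho_{n'}]$. Since $\Phi_k\bm\beta(1)>0$ almost surely, Lemma \ref{blocks} shows that, for $n\ge n_0(\varepsilon)$, we have $H\ge c_\varepsilon\sqrt{n/y}$ with probability at least $1-\varepsilon/2$.

Pick a firing step in the first, third, fifth, \dots\ of these $H$ blocks. Consecutive picked steps are at least $y$ apart. Therefore
\begin{align*}
y(H/2-1)\le\sum_{i\le J(n)}\min(M_i,y)=\int_0^yK(n,z)\,dz\le yK(n,x)+\int_0^xK(n,z)\,dz .
\end{align*}
By \eqref{EK}, the last integral is at most $C_\varepsilon\sqrt{nx}$ with probability at least $1-\varepsilon/4$. On both events,
\begin{align*}
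K(n,x)\ge\sqrt{n/y}\,\Bigl(c_\varepsilon/2-\sqrt{y/n}-C_\varepsilon\sqrt{x/y}\Bigr).
\end{align*}
Take $y\in[Lx,2Lx)$ with $L=L(\varepsilon)$ large, and then take $A$ large. This proves \eqref{two}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix $k$. The states $\bm V(T_i)$ form a Markov chain, killed if $k$ stops firing. We call it the firing chain.

\emph{Step 1: recurrent classes.} Consider a subnetwork containing $k$ and a positive recurrent class of its firing chain. Let $g$ be the law of $M_1$ under the stationary distribution of the class. We claim that one of the following holds for all $x\ge1$:
\begin{align}\label{alt}
\bar g(x)\le Ce^{-cx}\qquad\text{or}\qquad c_gx^{-1/2}\le\bar g(x)\le Cx^{-1/2}.
\end{align}
Here only $c_g>0$ may depend on the class.

Start from a state $\bm v$ of the class. By the ergodic theorem, $K(n,x)/J(n)\to\bar g(x)$ almost surely. The subnetwork almost surely reaches a calm state, so the same convergence holds from some calm initial state. Apply Theorem \ref{types} to the subnetwork, and recall that $N_k/\kappa\le J\le N_k$. For type I, Markov's inequality gives the first alternative. For type II, the upper bound follows from \eqref{EK} and the limit law of $N_k(n)/\sqrt n$, and the lower bound from \eqref{two} and the same limit law. The constants $c,C$ depend only on the subnetwork.

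Type III cannot occur. Since $k$ fires infinitely often, it would be balanced with $\Phi_k\equiv0$. The state $\bm v$ is visited at infinitely many firing steps, while the neurons of negative drift eventually stop firing. So some finite word of labels leads from $\bm v$ to $\bm v$, makes $k$ fire, and makes no neuron of negative drift fire. Feed the subnetwork with this word periodically. The right-hand side of \eqref{approx} stays bounded and $N_k(n)\to\infty$, a contradiction.

\emph{Step 2: limits of the empirical laws of the $M_i$.} We use the martingale argument for empirical measures of Breiman \cite{Br}. Allow potentials to equal $-\infty$. A neuron at $-\infty$ stays there and never fires, so it is deleted. The state space
\begin{align*}
\mathcal E=\prod_{j\le m}\bigl(\{-\infty\}\cup\{\dots,b_j-2,b_j-1\}\bigr)
\end{align*}
is compact and countable. For $\varphi\in C(\mathcal E)$ and $h\in\mathbb{N}^*$, put $P_h\varphi(\bm v)=\EE_{\bm v}[\varphi(\bm V(h));M_1=h]$. This function is continuous, because a neuron with a sufficiently negative potential cannot fire within $h$ steps. The strong law for bounded martingale differences shows that, almost surely on the event that $k$ fires infinitely often,
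\begin{align}\label{slln}
\frac1l\sum_{i=1}^l\Bigl(\varphi(\bm V(T_i))\mathbf 1_{\{M_i=h\}}-P_h\varphi(\bm V(T_{i-1}))\Bigr)\longrightarrow0 .
\end{align}
Since $C(\mathcal E)$ is separable, this holds simultaneously for all $h$ and $\varphi$.

Suppose that the empirical laws of $M_1,\dots,M_l$ converge along a subsequence to a probability $g$ on $\mathbb{N}^*$. Along a further subsequence, the empirical laws of the $\bm V(T_i)$ converge to a probability $\pi$ on $\mathcal E$. By \eqref{slln},
\begin{align*}
g(h)=\pi(P_h1),\qquad\Bigl|\pi(\varphi)-\sum_{h\le L}\pi(P_h\varphi)\Bigr|\le\|\varphi\|_\infty\,\bar g(L).
\end{align*}
Letting $L\to\infty$, we see that $\pi$ is invariant for the firing chain and that $g$ is the law of $M_1$ under $\pi$. As $\mathcal E$ is countable, $\pi$ is a countable mixture of stationary laws of positive recurrent classes. The set of deleted neurons is constant on each class, so Step 1 applies to each of them. The upper bounds in \eqref{alt} are uniform. Hence $g$ itself satisfies \eqref{alt}: the second alternative holds if some class of that kind has positive mass, and the first holds otherwise.

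\emph{Step 3: from steps to time.} Given the labels, the $Z_i$ are independent with laws $F^{*M_i}$. Hence, almost surely, $l^{-1}\sum_{i\le l}(\varphi(Z_i)-F^{*M_i}(\varphi))\to0$ for all continuous $\varphi$ vanishing at infinity. Also $F^{*h}(\varphi)\to0$ as $h\to\infty$. So whenever the empirical laws of the $M_i$ converge pointwise along a subsequence to a sub-probability $g$, those of the $Z_i$ converge vaguely to
\begin{align}\label{sub}
G=\sum_hg(h)F^{*h}.
\end{align}
The two measures have the same mass. Therefore the limit histograms are exactly the measures \eqref{sub} with $g$ as in Step 2.

For Poisson input, $\bar G(x)=\EE\bar g(\Pi_x)$, where $\Pi_x$ is Poisson of mean $x$. Since $\PP(|\Pi_x-x|>x/2)\le Ce^{-cx}$, the alternatives \eqref{alt} pass to $G$. For heavy-tailed input,
\begin{align*}
1-(1-\bar F(x))^h\le\PP(\tau_1+\dots+\tau_h>x)\le\frac hx\int_0^x\bar F .
\end{align*}
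By Karamata's theorem the middle term is comparable to $\min(1,h\bar F(x))$, uniformly in $h$. Thus
\begin{align*}
\bar G(x)\asymp\bar F(x)\int_0^{1/\bar F(x)}\bar g(z)\,dz ,
\end{align*}
and the two cases of \eqref{alt} give $\bar F(x)$ and $\bar F(x)^{1/2}$.

\emph{Step 4: existence.} Let $g_n$ be the empirical law of $M_1,\dots,M_{J(n)}$. For types I and II, $J(n)\to\infty$ almost surely. For type I, $\EE\sum_{i\le J(n)}e^{c'M_i}\le Cn$ for some $c'>0$. By Fatou's lemma, almost surely a subsequence of $(g_n)$ has a bounded exponential moment. Its limit points are of the first kind.

For type II, \eqref{EK} gives $\EE\sum_{i\le J(n)}M_i^{1/4}\le C\sqrt n$. Together with Theorem \ref{types}, this yields for each $\varepsilon>0$ a constant $A$ with the following property. For every fixed $x\geq1$ and all large $n$, with probability at least $1-\varepsilon$,
\begin{align*}
\sum_hh^{1/4}g_n(h)\le A\qquad\text{and}\qquad\bar g_n(x)\ge A^{-1}x^{-1/2}.
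\end{align*}
With probability at least $1-\varepsilon$ this happens for infinitely many $n$. Then some limit point $g$ is a probability with $\bar g(x)\ge A^{-1}x^{-1/2}$. If $x$ was chosen large, this excludes the first alternative in \eqref{alt}. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

In the remaining proofs the input is Poisson, and it is enough to work with the $M_i$. Indeed, for each $\varepsilon>0$ the events $\{Z_i>x,\,M_i\le(1-\varepsilon)x\}$ and $\{Z_i\le x,\,M_i>(1+\varepsilon)x\}$ have exponentially small probability. Power-law asymptotics and asymptotic independence therefore pass from $(M_i)$ to $(Z_i)$.

\begin{proof}[\textbf{Proof of Theorem \ref{single}}]
Let $\nu=1/(2\gamma)$ and choose $b\in\mathbb{N}^*$ such that $b\nu$ is an integer. Take two sources of equal rate. Neuron 1 has threshold one and input $Y_1=X_1-X_2$. Put $Q=N_1-Y_1\ge0$. Neuron 2 has threshold $b$ and input
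\begin{align*}
Y_2=-b(X_1-X_2)+b(1-\nu)N_1=b\,(Q-\nu N_1).
\end{align*}
This is a discrete version of reflected Brownian motion perturbed by its local time \cite{CPY}. The $i$-th firing step of neuron 2 is $T_i=\min\{s:Q(s)\ge i+\lceil\nu N_1(s)\rceil\}$.

Fix $i$, and let $h_j=i+\lceil\nu j\rceil$ and $\Lambda=N_1(T_i)$. While $N_1=j$, the process $Q$ moves as a simple random walk started at $0$. A step to $-1$ increases $N_1$ and restarts $Q$ at $0$. The gambler's ruin formula gives
\begin{align}\label{Lam}
\PP(\Lambda\ge l)=\prod_{j<l}\frac{h_j}{h_j+1}\sim A_il^{-2\gamma},\qquad\PP(\Lambda=l)=\frac{\PP(\Lambda\ge l)}{h_l+1}\sim2\gamma A_il^{-2\gamma-1},
\end{align}
because $\log(1+1/h_j)=1/(\nu j)+O(j^{-2})$. In particular $T_i<\infty$ almost surely. Every factor increases strictly with $i$, so $0<A_1<A_2<\cdots$.

Given $\Lambda=l$, the variable $T_i$ is a sum of $l+1$ independent conditioned exit times. Put $z=1/\cosh\theta$. For the walk started at $0$ and stopped at $-1$ or $h$, the generating functions at $z$ of the exit time, restricted to the two exits, are $\sinh(h\theta)/\sinh((h+1)\theta)$ and $\sinh\theta/\sinh((h+1)\theta)$. With $\psi(y)=\log(\sinh y/y)$ we obtain
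\begin{align*}
\log\EE[z^{T_i}\mid\Lambda=l]=\psi(\theta)-\psi((h_l+1)\theta)-\sum_{j<l}\bigl[\psi((h_j+1)\theta)-\psi(h_j\theta)\bigr].
\end{align*}
Take $\theta=t/l$, where $t$ is real, or is purely imaginary and small. As $l\to\infty$, we have $l^2\log z\to-t^2/2$, and the right-hand side tends to
\begin{align*}
-\psi(\nu t)-\int_0^1t\,\psi'(\nu ty)\,dy=-(1+1/\nu)\psi(\nu t).
\end{align*}
So the conditional laws of $T_i/l^2$ have a uniformly bounded exponential moment, and they converge to the law of a positive variable $\zeta$ that does not depend on $i$. Sum over $l=y\sqrt x$ using \eqref{Lam}. Dominated convergence, with dominating function $Cy^{-2\gamma-1}e^{-c/y^2}$, gives
\begin{align}\label{Ti}
x^\gamma\,\PP(T_i>x)\longrightarrow2\gamma A_i\int_0^\infty y^{-2\gamma-1}\PP(\zeta>y^{-2})\,dy=A_i\,\EE\zeta^\gamma\in(0,\infty).
\end{align}

At step $T_{i-1}$ the process $Q$ has the value $q=i-1+\lceil\nu N_1(T_{i-1})\rceil$. The next firing occurs when the walk reaches $q+1$, unless it reaches $-1$ first. Hence the conditional law of $M_i$ is within $1/(q+2)$, in total variation, of the law $g_0$ of the passage time of a simple random walk from $0$ to $1$. Only finitely many states have $q$ below a given bound, and $M_i$ is almost surely finite from each of them. So these conditional laws form a tight family, and for every $\varepsilon>0$,
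\begin{align}\label{ai}
\PP(T_{i-1}>\varepsilon x,\ M_i>\varepsilon x)=o(x^{-\gamma}).
\end{align}
Up to errors $o(x^{-\gamma})$, it follows that
\begin{align*}
\PP(T_{i-1}>x)+\PP(M_i>x)\le\PP(T_i>x)\le\PP(T_{i-1}>(1-\varepsilon)x)+\PP(M_i>(1-\varepsilon)x).
\end{align*}
With \eqref{Ti} and $A_0=0$, this gives $\PP(M_i>x)\sim(A_i-A_{i-1})\,\EE\zeta^\gamma\,x^{-\gamma}$. Since $M_j\le T_{i-1}$ for $j<i$, formula \eqref{ai} also gives pairwise asymptotic independence.

Finally, $1/(q+2)\le1/(i+1)\to0$. By the strong law for bounded martingale differences, the empirical laws of the $M_i$ converge almost surely to $g_0$. As $\bar g_0(x)\sim cx^{-1/2}$, the last claim follows from \eqref{sub}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{feed}}]
For $\gamma=1/2$, take neuron 1 of the previous proof. For the other orders we need a gate and a correlated pair of neurons.

\emph{A gate.} Let $e_1,e_2$ be signals that take the value $0$ or $1$ at each step. A first neuron, of threshold two, receives $e_1+e_2$ and emits $e$ spikes. A second neuron, of threshold one, receives $e_1+e_2-2e$ and inhibits the first through a feedback connection of weight $-1$. If $e_1+e_2=2$, only the first neuron fires. If $e_1+e_2=1$, only the second fires, and at the next step its spike cancels the unit of charge left in the first. By induction, $e=e_1e_2$ at every step.

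\emph{A correlated pair.} Let neurons 1 and 2 have threshold one. Take three pairs of sources, the two members of each pair having equal rates and opposite unit weights. Two pairs, each of total probability $(1-q)/2$, feed one neuron each. The third, of total probability $q\in[0,1)$, feeds both, either with equal or with opposite signs. It is omitted if $q=0$. The walk $(Y_1,Y_2)$ is symmetric and has correlation $\varrho=\pm2q/(1+q)$. Thus the exponent $\eta$ of Theorem \ref{cone} can take any value in $(1/2,\infty)$, and $\eta<1$ exactly when $\varrho>0$.

\emph{The case $\gamma<1/2$.} Choose $\eta=1-\gamma$ and send the spikes of the pair to the gate. The gate fires when both neurons fire. Both are then reset, so these steps form a renewal process. We use the duality between ladder epochs and exit times (see \cite{GS}). Both neurons fire at step $s$ exactly when $Y_1$ and $Y_2$ both strictly exceed all their earlier values. Reversing the order of the increments, the probability $a_s$ of this event equals the probability that the walk is in the open quadrant at steps $1,\dots,s$. The first increment must be $(1,1)$, so $a_s\sim cs^{-\eta}$ by Theorem \ref{cone}. With $a_0=1$, the renewal equation and Karamata's theorem give
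\begin{align*}
\sum_{x\ge0}\PP(M_1>x)z^x=\frac1{(1-z)\sum_sa_sz^s}\sim c\,(1-z)^{-\eta}.
\end{align*}
Hence $\PP(M_1>x)\sim cx^{\eta-1}=cx^{-\gamma}$.

\emph{The case $\gamma>1/2$.} Choose $\eta=\gamma$. We let the two neurons race, and reset both after each race. The sum of all sources is the constant signal $1$. A neuron of threshold one can therefore negate a signal, and with a feedback connection it can delay a signal by one step. Together with the gate, this realizes all Boolean operations and a finite memory, as in \cite{MP}.

Store two bits that record whether neurons 1 and 2 have fired since the last output. While both bits are $0$, pass the source events to the pair with the weights above. While exactly one bit is $1$, give $+1$ at each step to the neuron that has not fired, and nothing to the other. When both have fired, emit an output spike and clear the bits. Both potentials are then zero, so the output intervals are i.i.d.

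The race ends at the first step $\sigma$ at which $(1,1)-(Y_1,Y_2)$ leaves the open quadrant. By Theorem \ref{cone}, $\PP(\sigma>x)\sim cx^{-\gamma}$. Moreover $\sigma\le M_1\le\sigma+1+C\omega(0,\sigma)$. By \eqref{mart}, the event $\{\sigma\le(1-\varepsilon)x,\ M_1>x\}$ has exponentially small probability for each $\varepsilon>0$. Therefore $\PP(M_1>x)\sim cx^{-\gamma}$.
\end{proof}

\begin{Remark}\label{loss}
Suppose that, in place of \textbf{A4}, a neuron emits at most one spike per step and discards any excess charge. A neuron of threshold one fed by $e_1+e_2$ then emits $\max(e_1,e_2)$, and a second one can emit $e_1+e_2-\max(e_1,e_2)=e_1e_2$. The gate needs no feedback, and the construction above gives every order in $(0,1/2)$. So Theorem \ref{main} fails for this reset rule.
\end{Remark}

\end{appendices}

\end{document}
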